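\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\coll}{\mathcal{X}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dlow}{\mu_{\mathrm{low}}}
\DeclareMathOperator{\miss}{miss}

\title{Density Guarantees for Language Generation\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Language generation in the limit} models the basic task of a language model as a game. An adversary lists the strings of an unknown language $K$ from a countable collection, and an algorithm must eventually produce only unseen strings of $K$. Kleinberg and Wei measured the breadth of such an algorithm by the lower density of its outputs in $K$, and proved that density $1/8$ is always achievable. The optimal constant is now known at two extremes. It is $1/2$ if the adversary sees each output immediately, and $1-1/e$ if the algorithm is randomized and the adversary sees nothing.

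We show that the larger constant extends well beyond oblivious adversaries, and we determine how far. If the adversary sees the first $d(t)$ outputs by time $t$, then $1-1/e$ is achievable on every countable collection if and only if $d(t)=o(t)$. If instead it learns $b(t)$ bits of its own choosing, with $b$ unbounded and sublinear, then the optimal density depends on the instance, and we determine it exactly. It equals $\frac12+(\frac12-\frac1e)\tau(K)$, where $\tau(K)$ measures the thinnest sublanguages that converge to $K$. We also characterize the randomness needed to reach $1-1/e$. Against an oblivious adversary, $r(t)$ random bits by time $t$ give $1-1/e$ if $\sum_t 2^{-r(t)}/t$ converges, and only $1/2$ otherwise, so the threshold is about $\log\log t$ bits. All our algorithms generate in the limit with lower density at least $1/2$ for every enumeration and every outcome of their coins.
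\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A language model is trained on examples and is then expected to produce valid text that was not among them. One line of theory asks what makes this possible when nothing is assumed about the architecture or the distribution of the data. Its setting comes from Gold \cite{Gold} and Angluin \cite{Angluin}: an adversary picks a language $K$ from a countable collection $\coll$ and reveals its strings one at a time. Their work shows that $K$ cannot in general be identified from this information. Kleinberg and Mullainathan \cite{KM} showed that it is nevertheless always possible to \emph{generate in the limit}, meaning that from some time on every output is an unseen string of $K$.

An algorithm can meet this requirement while staying inside a tiny part of $K$. Kleinberg and Wei \cite{KW25} therefore asked for the set of outputs to have positive lower density in $K$, and their main theorem gives lower density $1/8$ for every countable collection. They later raised the constant to $1/2$, which is optimal for deterministic algorithms \cite{KW26}. Cai, Li, Shen, Wang and Zhang \cite{Cai} then showed that a randomized algorithm achieves $1-1/e$, and no more, provided that the enumeration is fixed in advance. In this paper we strengthen all three results.

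\subsection{The trade-off between breadth and adaptivity in language generation}

The two constants come from a race. A string counts for the algorithm only if it is output before it is enumerated. An adversary that watches the algorithm can always choose a string that has not been output yet, and so it takes half of the language. An \emph{oblivious} adversary, which sees nothing, wastes many turns on strings that a randomized algorithm already owns, and its share falls to $1/e$.

Obliviousness is a strong assumption. The outputs of a generator are meant to be read, and the people who read them write the next round of training data. Immediate and complete knowledge is also a strong assumption, since this feedback may be slow or partial. We would like to know which constant describes the situations in between.

\subsection{Formalizing adaptivity using delay and information}

There are two natural ways to limit what an adversary knows: its information can be old, or it can be scarce.

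\medskip
\noindent\textbf{Question ($\ast$)}
\begin{quote}\em
Suppose the adversary chooses its $t$-th string after seeing the first $d(t)$ outputs. For which $d$ is lower density $1-1/e$ still achievable?
\end{quote}

\noindent\textbf{Question ($\ast\ast$)}
\begin{quote}\em
Suppose the adversary may ask $b(t)$ yes/no questions about the algorithm by time $t$. What is the best lower density for a given collection and true language?
\end{quote}

The algorithm gains from whatever it can keep secret, so we also ask how large the secret must be.

\medskip
\noindent\textbf{Question ($\ast\!\ast\!\ast$)}
\begin{quote}\em
How many random bits are needed to reach $1-1/e$?
\end{quote}

The first two questions have very different answers. Old information is harmless on every instance as long as $d(t)=o(t)$. Fresh information can be harmful however slowly it arrives, and for sublinear $b$ the damage is governed exactly by the topology that \cite{KW25} placed on $\coll$. For the third question, the answer is the convergence of an explicit series.

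\subsection{Further Related Work}

The closest work is \cite{Cai}, and we use its architecture: reserve blocks of small unused strings, and run the \textsc{Ranking} algorithm of Karp, Vazirani and Vazirani \cite{KVV} inside each block. Reserved batches appear earlier as the ``pods'' of \cite{KW26}. Our hypothesis sets are built from the critical languages of \cite{KM}, and they play the role of the patient scope of \cite{Cai}. The parameter $\tau(K)$ is a lower-density version of the truth index of \cite{KW25}, where it described index-based generation.

Other work on breadth changes the notion of density \cite{KWBanach}, permits infinitely many errors \cite{PWZ}, or bounds the memory of the algorithm \cite{KMSV}. Helpful and neutral enumerations are studied in \cite{PWZ2}. We know of no earlier density result for delayed or partially informed adversaries, or for limited randomness.

In online bipartite matching, $(1\pm o(1))\log\log n$ random bits are necessary \cite{PB} and sufficient \cite{BNW} to beat the ratio $1/2$ in expectation. Our threshold has the same leading term, but it concerns almost sure behavior on all prefixes of an unknown language, and we do not use those results. Fixing a random table to save random bits goes back to Newman \cite{Newman}, and our analysis of the table is the usual one for list decoding of random codes. Taking a union bound over an adversary's possible transcripts is standard in adaptive data analysis \cite{Dwork}.

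\section{Overview of Results}

\subsection{Formal Definition of the Game: Delayed and Informed Adversaries}

We identify strings with the positive integers $\NN$ in their usual order. A language is an infinite subset of $\NN$, and $\coll=\{L_1,L_2,\dots\}$ is a list of languages, possibly with repeats. For an infinite set $A$, let $A[N]$ be the set of its $N$ smallest elements. The lower density of $A$ in $K$ is
\[
\dlow(A,K)=\liminf_{N\to\infty}\frac{|A\cap K[N]|}{N}.
\]

In step $t$ the adversary reveals a string $w_t$ of the true language $K\in\coll$, and then the algorithm outputs a string $o_t$. Every string of $K$ must eventually be revealed. Our algorithms tolerate repetitions in the enumeration, and the adversaries we construct never use them. Put $S_t=\{w_1,\dots,w_t\}$ and
\[
O=\{o_t : t\ge1,\ o_t\in K\setminus S_t\},\qquad \mu=\dlow(O,K).
\]
As in \cite{KW25}, an algorithm is a function that may depend on $\coll$, and we make no claims about computability. The budgets $r,d,b$ below are nondecreasing functions with nonnegative integer values.

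\begin{dfn}[Algorithms]
An algorithm has a uniformly random \emph{seed} $\sigma\in\{0,1\}^{\NN}$, and $o_t$ is a measurable function of $\sigma$ and $w_1,\dots,w_t$. It \emph{uses $r(t)$ bits} if $o_t$ depends on the seed only through its first $r(t)$ bits.

It is \emph{valid} if for every fixed enumeration of every $K\in\coll$, almost surely $o_t\in K\setminus S_t$ for all large $t$. It is \emph{dependable} if for every such enumeration and \emph{every} seed, its outputs are distinct, $o_t\in K\setminus S_t$ for all large $t$, and $\mu\ge1/2$.
\end{dfn}

A dependable algorithm thus has the optimal guarantee of \cite{KW26} even if its entire seed is exposed.

\begin{dfn}[Adversaries]
An adversary knows $\coll$, $K$ and the algorithm, and must enumerate $K$ whatever the seed is. It is
\begin{itemize}
\item \emph{oblivious} if its enumeration is fixed;
\item \emph{$d$-delayed}, where $d(t)<t$, if $w_t$ is a function of $o_1,\dots,o_{d(t)}$;
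\item \emph{$b$-informed} if it learns about the seed only by adaptively asking measurable yes/no questions, at most $b(t)$ in total before it chooses $w_t$.
\end{itemize}
\end{dfn}

A typical question is whether a given string has been output. Against a $b$-informed adversary, the sequence $(w_1,\dots,w_t)$ takes at most $2^{b(t)}$ values as the seed varies. By Fubini's theorem, private coins for the adversary change none of our almost sure statements.

\subsection{Overview of Results: Delayed Adversaries}

Our first result extends the optimal constant of \cite{Cai} to adversaries that eventually see every output.

\begin{thm}\label{thm:delay}
Let $d(t)=o(t)$. For every countable collection $\coll$ there is a dependable algorithm such that $\mu\ge1-1/e$ almost surely, for every $K\in\coll$ and every $d$-delayed adversary.
\end{thm}

Theorem \ref{thm:necessary} below shows that $d(t)=o(t)$ is necessary, which settles Question ($\ast$).

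\subsection{Overview of Results: Informed Adversaries}

\begin{dfn}[Lower truth index]
For $K\in\coll$, let
\[
\tau(K)=\sup_{F\subseteq K\text{ finite}}\ \inf\{\dlow(L,K): L\in\coll,\ F\subseteq L\subseteq K\},
\qquad
c(K)=\frac12+\Bigl(\frac12-\frac1e\Bigr)\tau(K).
\]
\end{dfn}

The sets $\{L\in\coll:F\subseteq L\subseteq K\}$ are the basic neighborhoods of $K$ in the topology of \cite{KW25}. In particular $\tau(K)=1$ if $K$ is isolated, that is, if it is not the terminal language of an infinite perfect tower. The next theorem answers Question ($\ast\ast$) for sublinear budgets.

\begin{thm}\label{thm:informed}
Let $b$ be unbounded with $b(t)=o(t)$, and let $\coll$ be a countable collection.
\begin{enumerate}
\item There is a dependable algorithm such that $\mu\ge c(K)$ almost surely, for every $K\in\coll$ and every $b$-informed adversary.
\item For every valid algorithm and every $K\in\coll$, some $b$-informed adversary forces $\mu\le c(K)$ almost surely.
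\end{enumerate}
\end{thm}

So a single algorithm is optimal for all true languages at once, and the optimum does not depend on the growth rate of $b$. If $b$ is bounded, the adversary has only finitely many possible enumerations, so every almost sure guarantee against oblivious adversaries applies to it.

\xhdr{Few random bits}
Call the pair $(r,b)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
b(t)=o(t)\qquad\text{and}\qquad \sum_{t\ge1}\frac{2^{\,b(\lambda t)-r(t)}}{t}<\infty\quad\text{for every integer }\lambda\ge1.
\end{equation}

\begin{thm}\label{thm:bits}
Let $(r,b)$ be admissible. For every countable collection $\coll$ there is a dependable algorithm using $r(t)$ bits such that, for every $K\in\coll$, we have $\mu\ge c(K)$ almost surely against each $b$-informed adversary, and $\mu\ge1-1/e$ almost surely against each oblivious adversary.
\end{thm}

Taking $r(t)=t$ gives the first part of Theorem \ref{thm:informed}. None of the conditions on $d$, $b$ and $r$ can be relaxed without losing the constant $1-1/e$, even if the algorithm knows $K$.

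\begin{thm}\label{thm:necessary}
Fix a language $K$ and an algorithm.
\begin{enumerate}
\item If the algorithm uses $r(t)$ bits and $\sum_t2^{-r(t)}/t=\infty$, then one fixed enumeration of $K$ gives $\mu\le1/2$ for every seed.
\item In each of the following cases there are $\eta>0$ and an adversary of the stated kind that forces $\mu\le1-1/e-\eta$ almost surely:
\begin{enumerate}
\item[(i)] $d$-delayed, where $d(t)\ne o(t)$;
\item[(ii)] $b$-informed, where $b(t)\ne o(t)$;
\item[(iii)] $b$-informed, where the algorithm uses $r(t)$ bits and a series in \eqref{eq:adm} diverges.
\end{enumerate}
\end{enumerate}
\end{thm}

Combining the last three theorems answers Question ($\ast\!\ast\!\ast$).

\begin{cor}
Let $K\in\coll$. Some valid algorithm using $r(t)$ bits achieves $\mu\ge1-1/e$ on $K$ almost surely against every $b$-informed adversary if and only if $(r,b)$ is admissible and either $b$ is bounded or $\tau(K)=1$.
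\end{cor}

Against oblivious adversaries there is no intermediate regime. With logarithms in base two and any $\epsilon>0$, a budget of $\log\log t+(1+\epsilon)\log\log\log t$ bits gives $1-1/e$ on every instance. A budget of $\log\log t+\log\log\log t$ bits guarantees no more than a deterministic algorithm does.

\xhdr{Proof idea}
The algorithm reserves blocks in a way that depends only on the enumeration. It spends a vanishing fraction of its steps outputting the strings of old blocks, so a block opened at time $s$ is finished by a time only slightly superlinear in $s$. A delayed adversary hears about a block only after it is finished, which gives Theorem \ref{thm:delay}.

An informed adversary needs about $N$ answers to affect $K[N]$, and this takes superlinear time. By then the algorithm has finished a $\tau(K)$ fraction of $K[N]$ at rate $1-1/e$, and it wins half of the rest. Validity prevents it from finishing more, because the adversary can wait inside a sublanguage of density about $\tau(K)$ while its budget grows.

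\section{A Validity-Guaranteed Algorithm that Finishes its Blocks Quickly}\label{sec:alg}

All our positive results use the algorithm of this section. They differ only in how one permutation per block is chosen, and in the growth rate of a function $g$.

\subsection{Setup: A slowly growing function}

Choose integers $1=n_1<n_2<\cdots$, and put $g(N)=k$ for $n_k\le N<n_{k+1}$. For $k\ge2$ we require:
\begin{itemize}
\item[(S1)] $n_k\ge k^6n_{k-1}$;
\item[(S2)] $|L_i\cap L_j[N]|\ge(\dlow(L_i,L_j)-1/k)N$ for all $i,j\le k$ and $N\ge n_k$.
\end{itemize}
Both hold once $n_k$ is large enough, and the same will be true of the conditions added later. By (S1), $g$ tends to infinity, $g(N)=O(\log N)$, and
\begin{equation}\label{eq:slow}
g(N)=k\ge2\ \text{ and }\ N/k^6\le N'\le k^6N\quad\Longrightarrow\quad |g(N')-k|\le1 .
\end{equation}

\subsection{Hypotheses that rarely change}

Let $C_t^k=\{i\le k:S_t\subseteq L_i\}$. Following \cite{KM}, call $L_i$ \emph{critical} at time $t$ if $S_t\subseteq L_i$ and $L_i\subseteq L_j$ for all $j\in C_t^i$. Let $G_t^k$ be the critical language with the largest index at most $k$, or $\NN$ if there is none. Then $G_t^k$ is determined by $C_t^k$, and $G_t^1\supseteq G_t^2\supseteq\cdots\supseteq S_t$. Our hypothesis at time $t$ is the infinite set
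\[
H_t=\bigcup_{k\ge1}G_t^k[n_{k+1}].
\]

\begin{lem}\label{lem:hyp}
Fix an enumeration of $K=L_z$. There are a time $t_0$ and a finite set $F$ such that the following hold for all $t\ge t_0$.
\begin{enumerate}
\item[(a)] $H_t\subseteq K\cup F$.
\item[(b)] If $k=g(N)\ge z$, then $G_t^k$ is one of $L_1,\dots,L_k$ and is contained in $K$. Moreover $G_t^k\cap K[N]\subseteq H_t$, and $H_t\cap K[N]$ is determined by $C_t^k$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $t_0$ so that $C_t^z$ is constant for $t\ge t_0$. Each language with index in this set contains $K$, so $L_z$ is critical from time $t_0$ on. Hence $G_t^k\subseteq K$ for $k\ge z$. For $k<z$ the set $G_t^k$ no longer changes, so (a) holds with $F=\bigcup_{k<z}G_{t_0}^k[n_{k+1}]$.

In (b), the inclusion $G_t^k\subseteq K$ makes $G_t^k\cap K[N]$ an initial segment of $G_t^k$. It has at most $N<n_{k+1}$ elements, so it lies in $G_t^k[n_{k+1}]\subseteq H_t$. It also contains $G_t^j\cap K[N]$ for all $j>k$. Therefore $H_t\cap K[N]=\bigcup_{j\le k}G_t^j[n_{j+1}]\cap K[N]$, which is determined by $C_t^k$.
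\end{proof}

\subsection{Algorithm description}

The algorithm maintains disjoint finite sets of strings, called \emph{blocks}, and a first-in first-out queue. A block $B$ of size $m$ has a \emph{key} $\pi_B$. This is an ordering of $\{1,\dots,m\}$, which we regard as an ordering of $B$ by numbering its strings increasingly. A string is \emph{free} at step $t$ if it lies neither in $S_t$ nor in a block opened before step $t$. There are two kinds of steps.

\begin{enumerate}
\item \textbf{Reply step:} $w_t\notin S_{t-1}$ and $w_t$ lies in a block $B$. Among the strings of $B\setminus S_t$ that were not nominated in an earlier reply step, \emph{nominate} the first in the order $\pi_B$, if there is one.
\item \textbf{Spare step:} any other step. Suppose the smallest free string of $H_t$ is the $\ell$-th string of $H_t$. Let $a$ be the largest power of two with $a\le\min(t,\ell)$. Open a block of \emph{scale} $a$, consisting of the $g(a)$ smallest free strings of $H_t$, and give it a key. Append its strings to the queue in increasing order. Then remove the string at the front of the queue and nominate it.
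\end{enumerate}

If there is a nominee outside $S_t\cup\{o_1,\dots,o_{t-1}\}$, the algorithm outputs it. Otherwise it outputs the smallest string of $H_t$ outside this set. Thus a string of $K$ that is nominated before it is enumerated belongs to $O$.

The blocks, their scales and the queue at time $t$ are determined by $w_1,\dots,w_t$, regardless of the keys. We say that a block is \emph{finished} once all its strings have left the queue.

\begin{lem}\label{lem:time}
Let $m=g(T)$. At least $T/(m+1)$ of the first $T$ steps are spare. Every block opened by time $T/(m(m+1))$ is finished by time $T$.
\end{lem}

\begin{proof}
A block opened by time $T$ has at most $m$ strings, so it causes at most $m$ reply steps. This gives the first statement. The blocks opened by time $T/(m(m+1))$ hold at most $T/(m+1)$ strings. These are the first to enter the queue, and each spare step removes one string.
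\end{proof}

\xhdr{The race inside a block}
Let $y=(y_1,y_2,\dots)$ be a sequence of distinct elements of $\{1,\dots,m\}$. We view it as the order in which some of the strings of a block are first enumerated. For a key $\pi$, let $\miss(y,\pi)$ be the number of $j$ such that $y_j$ is not nominated in the replies to $y_1,\dots,y_{j-1}$.

We use the following theorem of \cite{KVV}; see \cite{DJK} for a short proof. Suppose the vertices on one side of a bipartite graph arrive in a fixed order. Match each to its first unmatched neighbor, if any, in a uniformly random ordering of the other side. Then the expected size of the matching is at least $1-1/e$ times the maximum. Its application to blocks is due to \cite{Cai}.

\begin{lem}\label{lem:block}
For all $y$ and $\pi$ we have $\miss(y,\pi)\le(m+1)/2$. For fixed $y$ and uniformly random $\pi$ we have $\EE\,\miss(y,\pi)\le m/e+1$.
\end{lem}

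\begin{proof}
Extending $y$ cannot decrease $\miss(y,\pi)$, so assume that $y$ has length $m$. Join the $j$-th reply to $y_{j+1},\dots,y_m$. This graph has a matching of size $m-1$. The reply rule is the matching rule above, and $\miss(y,\pi)$ counts the unmatched strings. The matching found is maximal, so its size is at least $(m-1)/2$. Its expected size is at least $(1-1/e)(m-1)$.
\end{proof}

For a block $B$ and $T\le\infty$, let $y_B^T$ list the strings of $B$ enumerated by time $T$, in order of first appearance. If $B\subseteq K$ is finished by time $T$, then
\begin{equation}\label{eq:miss}
|B\setminus O|\le\miss(y_B^T,\pi_B).
\end{equation}
Indeed, a string of $B$ not enumerated by time $T$ was nominated when it left the queue, and so it lies in $O$. With $T=\infty$, the bound holds for every block $B\subseteq K$.

\subsection{Covering a prefix by blocks}

Let $k=g(N)\ge2$. Call a block \emph{$N$-regular} if it is contained in $K[N]$ and its scale lies in $[N/k^3,2N]$. By \eqref{eq:slow}, its size is between $k-1$ and $k+1$. So there are at most $N/(k-1)=o(N)$ such blocks.

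\begin{lem}\label{lem:cover}
Fix an enumeration of $K$, and let $N\to\infty$ with $k=g(N)$.
\begin{enumerate}
\item[(a)] The $N$-regular blocks cover $N-o(N)$ strings.
\item[(b)] The $N$-regular blocks finished by time $k^5N$ cover at least $(\tau(K)-o(1))N$ strings.
\end{enumerate}
\end{lem}

\begin{proof}
Take $z,t_0,F$ as in Lemma \ref{lem:hyp}, and assume $k\ge\max(z,5)$ and $N\ge\max(t_0,|F|)$. An \emph{epoch} is a maximal interval of times $t\ge t_0$ on which $C_t^k$ is constant. This set only shrinks and always contains $z$, so there are at most $k$ epochs. The set $H_t\cap K[N]$ is constant on each of them.

Call a block \emph{relevant} if it is opened at a time $t\ge t_0$ and its smallest string $x$ is at most $\max K[N]$. Then $x\in K[N]\cup F$, so there are at most $2N$ relevant blocks. Also, the position of $x$ in $H_t$ is at most $N+|F|\le2N$. So a relevant block has scale at most $2N$ and size at most $k+1$.

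(a) A relevant block that is not $N$-regular is of one of three types.
\begin{itemize}
\item It meets $F$. There are at most $|F|$ of these.
\item It avoids $F$ and contains a string above $\max K[N]$. Such a block meets $K[N]$ and leaves no free string in $H_t\cap K[N]$. It is therefore the last block of its epoch to meet $K[N]$, and there are at most $k$ of these.
\item It lies in $K[N]$ and has scale below $N/k^3$. Then either $t<2N/k^3$, or the position of $x$ in $H_t\cap K[N]$ is below $2N/k^3$. Counting the second possibility epoch by epoch, there are at most $(k+1)\cdot2N/k^3$ of these.
\end{itemize}
Altogether these are $O(N/k^2)$ blocks, holding $O(N/k)$ strings. Adding the regular blocks, we see that only $O(N/k)$ blocks are relevant.

Only $O(1)$ strings are enumerated or placed in blocks before $t_0$. It remains to count the strings of $K[N]$ that never enter a block and are first enumerated at a time $t\ge t_0$. Such a step $t$ is spare. Suppose another such string is first enumerated at a later time $t'$ of the same epoch. Then
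\[
w_{t'}\in G_{t'}^k\cap K[N]\subseteq H_{t'}\cap K[N]=H_t\cap K[N],
\]
and $w_{t'}$ is free at step $t$. So the block opened at step $t$ is relevant. Hence there are at most $k+O(N/k)=o(N)$ such strings, which proves (a).

(b) By Lemma \ref{lem:time} and \eqref{eq:slow}, the interval $(N,k^2N]$ contains at least $k^2N/(k+2)-N>2N$ spare steps. At one of them, say $t$, the block opened is not relevant. So no string of $H_t\cap K[N]$, and hence none of $G_t^k\cap K[N]$, is free at step $t$. By (a), all but $o(N)$ strings of $G_t^k\cap K[N]$ lie in $N$-regular blocks, and these blocks must have been opened before step $t$. They are finished by time $k^5N$, by Lemma \ref{lem:time} and the inequality $k^3\ge(k+1)(k+2)$. Finally $S_N\subseteq G_t^k\subseteq K$, so (S2) gives
\[
\frac{|G_t^k\cap K[N]|}{N}\ge\inf\{\dlow(L,K):L\in\coll,\ S_N\subseteq L\subseteq K\}-\frac1k .
\]
The right side tends to $\tau(K)$, because $S_N$ eventually contains any given finite subset of $K$.
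\end{proof}

\begin{prop}\label{prop:dep}
However the keys are chosen, the algorithm is dependable.
\end{prop}

\begin{proof}
By construction the outputs are distinct and $o_t\notin S_t$. From time $t_0$ on, each output lies in $K$, in $F$, or in a block opened before $t_0$. So only finitely many outputs lie outside $K$. Summing \eqref{eq:miss} with $T=\infty$ over the $N$-regular blocks, Lemmas \ref{lem:block} and \ref{lem:cover}(a) give $|K[N]\setminus O|\le N/2+o(N)$.
\end{proof}

\section{Breadth vs Adaptivity - Delayed Adversaries}

We now show that a delayed adversary learns nothing about the key of a block until that block is finished.

\begin{proof}[Proof of Theorem \ref{thm:delay}]
Give each block an independent, uniformly random key. Since $d(t)=o(t)$, we may require for $k\ge2$ that
\begin{itemize}
\item[(S3)] $d(k^3s)<s$ for all $s\ge n_k$.
\end{itemize}
The algorithm is dependable by Proposition \ref{prop:dep}.

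Fix $K$ and a $d$-delayed adversary. Let $B_i$ be the $i$-th block, let $s_i$ be the time at which it is opened, and put $T_i=g(s_i)^3s_i$. Let $\mathcal F_i$ be the $\sigma$-field generated by the first $i$ keys. The game up to the opening of $B_i$ uses only the first $i-1$ keys. Hence $s_i$, $B_i$, its scale and $o_1,\dots,o_{s_i-1}$ are $\mathcal F_{i-1}$-measurable.

Suppose $g(s_i)\ge3$. By Lemma \ref{lem:time} and \eqref{eq:slow}, $B_i$ is finished by time $T_i$. By (S3), $d(T_i)<s_i$. So $w_1,\dots,w_{T_i}$, and with them $y_{B_i}^{T_i}$, are also determined by the first $i-1$ keys.

Now fix $N$ with $k=g(N)\ge4$, and let $I_i$ be the indicator that $B_i$ is $N$-regular. If $I_i=1$ then $g(s_i)\ge|B_i|\ge3$. Put
\[
X_i=I_i\cdot\bigl(\miss(y_{B_i}^{T_i},\pi_{B_i})-|B_i|/e-1\bigr).
\]
Given $\mathcal F_{i-1}$, the variable $X_i$ has mean at most $0$ by Lemma \ref{lem:block}, and it lies in an interval of length $(k+1)I_i$. By Hoeffding's lemma, for each $\nu>0$ the sequence
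\[
\exp\sum_{i\le j}\bigl(\nu X_i-\nu^2(k+1)^2I_i/8\bigr),\qquad j=0,1,2,\dots,
\]
is a supermartingale. Since $\sum_iI_i\le N$, Fatou's lemma and Markov's inequality with $\nu=4/(k(k+1)^2)$ give
\[
\Pr\Bigl[\sum_iX_i>N/k\Bigr]\le\exp\Bigl(-\frac{2N}{k^2(k+1)^2}\Bigr).
\]
This is summable over $N$, because $k=O(\log N)$. So almost surely $\sum_iX_i\le N/k$ for all large $N$. In that case \eqref{eq:miss} shows that the $N$-regular blocks contain at most $N/e+o(N)$ strings outside $O$. Lemma \ref{lem:cover}(a), applied to the enumeration that actually occurs, now gives $\mu\ge1-1/e$.
\end{proof}

\section{Breadth vs Adaptivity - Informed Adversaries}

\subsection{Motivating example}

\begin{example}
We use a collection from \cite{KW25}. Let $A$ be the set of multiples of $100$, and let $\coll$ consist of $K=\NN$ and the languages $\{1,\dots,i\}\cup A$ for $i\ge1$. Then $\tau(K)=1/100$.

If the adversary lists only strings of $A$ for long enough, a valid algorithm must retreat to $A$ as well. The adversary can then choose a huge $N$ and list the remaining strings of $A\cap K[N]$ in random order, winning a $1/e$ fraction of them. Next it lists larger strings of $A$ while its budget of questions accumulates. Finally it races for $K[N]\setminus A$ with full information and wins half. The algorithm is left with a fraction $\frac1{100}(1-\frac1e)+\frac{99}{100}\cdot\frac12=c(K)$. Other choices of $A$ give every value of $c(K)$ in $[1/2,1-1/e]$.
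\end{example}

A delayed adversary cannot imitate this strategy, because the final race is over before it sees any of the outputs involved.

\subsection{Proof of Theorem \ref{thm:bits}}

\xhdr{Choosing the parameters}
We may assume that $r(t)=o(t)$. To see this, put
\[
b^*(t)=\sup_{s\ge1}\,(b(s)+1)\min(1,t/s),\qquad \beta(t)=\bigl\lceil\sqrt{t\,b^*(t)}\,\bigr\rceil .
\]
Both functions are nondecreasing and $o(t)$. Also $b^*\ge1$ and $b(\lambda t)\le\lambda b^*(t)$. So for each $\lambda$ we have $\beta(t)-b(\lambda t)\ge\sqrt t/2$ for large $t$, and replacing $r$ by $\min(r,\beta)$ preserves \eqref{eq:adm}.

Define
\[
q_k(N)=k^6\,2^{\,b(k^5N)-r(\lceil N/k^3\rceil)} .
\]
Each value $t=\lceil N/k^3\rceil$ arises from $k^3$ values of $N$, all with $t\le N\le k^3t$. Hence $\sum_Nq_k(N)/N\le k^9\sum_t2^{b(k^8t)-r(t)}/t<\infty$ for each fixed $k$. We may therefore require for $k\ge2$ that
\begin{itemize}
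\item[(S4)] $r(2N)\le N/k^4$ for all $N\ge n_k$, and $\sum_{N\ge n_k}q_k(N)/N\le2^{-k}$.
\end{itemize}
In particular,
\begin{equation}\label{eq:sum}
\sum_N q_{g(N)}(N)/N<\infty .
\end{equation}

\xhdr{Choosing the keys}
A \emph{table} $\Pi$ assigns an ordering $\Pi(x,a,\omega)$ of $\{1,\dots,g(a)\}$ to each string $x$, each power of two $a$, and each word $\omega\in\{0,1\}^{r(a)}$. The table is a fixed part of the algorithm and is known to the adversary. A block with smallest string $x$ and scale $a$ receives the key $\Pi(x,a,\sigma|_{r(a)})$, where $\sigma|_j$ denotes the first $j$ bits of the seed. A block opened at time $t$ has $a\le t$, so the algorithm uses $r(t)$ bits. It is dependable by Proposition \ref{prop:dep}.

Fix $K$ and $N$, and let $k=g(N)$. An \emph{$N$-pattern} is a set $Q$ of triples $(x,a,y)$ such that
\begin{itemize}
\item the strings $x$ are distinct elements of $K[N]$;
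\item each $a$ is a power of two in $[N/k^3,2N]$, and the sum of $g(a)$ over $Q$ is at most $N$;
\item each $y$ is a sequence of distinct elements of $\{1,\dots,g(a)\}$.
\end{itemize}
A seed $\sigma$ is \emph{bad} for $Q$ if
\[
\sum_{(x,a,y)\in Q}\Bigl(\miss\bigl(y,\Pi(x,a,\sigma|_{r(a)})\bigr)-g(a)/e-1\Bigr)>N/k .
\]

\begin{lem}\label{lem:table}
There is a table such that for every $K\in\coll$, all sufficiently large $N$, and every $N$-pattern $Q$,
\[
\Pr_\sigma[\sigma\text{ is bad for }Q]\le k^6\,2^{-r(\lceil N/k^3\rceil)},\qquad k=g(N).
\]
\end{lem}

\begin{proof}
Choose all entries of the table independently and uniformly. Fix $K$ and a large $N$, and put $\rho=r(\lceil N/k^3\rceil)$.

For a fixed pattern and a fixed seed, the terms of the sum above are independent. Each has mean at most $0$ by Lemma \ref{lem:block}, and lies in an interval of length $g(a)$. Since $\sum g(a)^2\le(k+1)N$, Hoeffding's inequality shows that the seed is bad with probability at most $\exp(-2N/(k^2(k+1)))\le\exp(-N/k^3)$.

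Whether a seed is bad depends only on its first $r(2N)$ bits. If the claimed bound fails for $Q$, then there are $k^6$ bad words of length $r(2N)$ whose prefixes of length $\rho$ are pairwise distinct. Every scale in $Q$ has $r(a)\ge\rho$, so such words consult disjoint sets of entries. A given family of $k^6$ such words is therefore entirely bad with probability at most $\exp(-k^3N)$. By (S4), there are at most $2^{k^6r(2N)}\le\exp(k^2N)$ families.

To specify a pattern, we choose for each $x\in K[N]$ either nothing, or one of $O(\log k)$ scales and one of at most $(k+2)^{k+1}$ sequences. So for large $k$ there are at most $\exp(k^2N)$ patterns. The bound therefore fails at $N$ with probability at most $\exp(2k^2N-k^3N)\le e^{-N}$. By the Borel--Cantelli lemma and the countability of $\coll$, almost every table has the required property.
\end{proof}

\xhdr{Bounding the density}
Fix such a table, a language $K\in\coll$, and a $b$-informed adversary. For large $N$, put $k=g(N)$ and $T=k^5N$. Let $Q_N$ be the pattern with one triple $(\min B,\text{scale of }B,y_B^T)$ for each $N$-regular block $B$ finished by time $T$. Call $N$ \emph{unlucky} if the seed is bad for $Q_N$.

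The pattern $Q_N$ is determined by $w_1,\dots,w_T$, so it takes at most $2^{b(T)}$ values as the seed varies. By Lemma \ref{lem:table} and a union bound, a large $N$ is unlucky with probability at most $q_k(N)$. By \eqref{eq:sum}, almost surely
\begin{equation}\label{eq:unlucky}
\sum_{N\text{ unlucky}}1/N<\infty .
\end{equation}

Fix a seed satisfying \eqref{eq:unlucky}. Let $R_N$ be the number of strings in the blocks that make up $Q_N$, so that $R_N\ge(\tau(K)-o(1))N$ by Lemma \ref{lem:cover}(b). Suppose $N$ is not unlucky. By \eqref{eq:miss}, these blocks contain at most $R_N/e+o(N)$ strings outside $O$. By Lemma \ref{lem:block}, the other $N$-regular blocks contain at most $(N-R_N)/2+o(N)$ such strings. Together with Lemma \ref{lem:cover}(a), this gives
\[
|O\cap K[N]|\ge\frac N2+\Bigl(\frac12-\frac1e\Bigr)R_N-o(N)\ge(c(K)-o(1))N .
\]

We pass to all $N$ as in Davenport, Erd\H{o}s and LeVeque \cite{DEL}. For $0<\epsilon<1$, the sum of $1/N'$ over the integers $N'\in[(1-\epsilon)N,N]$ is at least $\epsilon$. By \eqref{eq:unlucky}, for large $N$ this interval contains some $N'$ that is not unlucky. Since $K[N']\subseteq K[N]$, we get $\mu\ge(1-\epsilon)c(K)$. As $\epsilon$ is arbitrary, $\mu\ge c(K)$.

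For an oblivious adversary, take $T=\infty$ and let $Q_N$ include all $N$-regular blocks. Now $Q_N$ does not depend on the seed, so \eqref{eq:unlucky} again holds almost surely. This time $R_N=N-o(N)$, and the same computation gives $\mu\ge1-1/e$. This proves Theorem \ref{thm:bits}, and hence the first part of Theorem \ref{thm:informed}. \qed

\subsection{Proof of Theorem \ref{thm:informed}, the upper bound}

The adversary uses two basic moves. In the next two claims the seed is fixed, and $Y$ is a set of $n$ strings of $K$ that have not been enumerated. The adversary lists $Y$ in the next $n$ steps.

\begin{claim}[Greedy order]\label{claim:greedy}
Suppose at most $q$ strings of $Y$ have been output, and the adversary chooses a string that has not been output whenever it can. Then $|Y\cap O|\le(n+q)/2$.
\end{claim}

\begin{proof}
The adversary finds such a string for an initial run of $s$ steps, and these $s$ strings lie outside $O$. After the run every string of $Y$ has been enumerated or output, so $n\le2s+q$.
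\end{proof}

The second move is the hard distribution of \cite{KVV}. Put $V(n,x)=x-n+ne^{-x/n}$, with $V(0,0)=0$. For $0\le x\le n$ we have $V(n,x)\ge n/e-(n-x)$.

\begin{claim}[Random order]\label{claim:random}
Suppose exactly $x$ strings of $Y$ have not been output, and $Y$ is listed in uniformly random order. The expected number of strings outside $O$ among the first $J$ listed is at least
\[
n\int_0^{J/n}\max\bigl(0,\,x/n+\ln(1-s)\bigr)\,ds-1 .
\]
For $J=n$ this equals $V(n,x)-1$.
\end{claim}

\begin{proof}
Number these steps $1,\dots,n$. The output of step $i$ depends only on the first $i$ strings listed. So for $i\le j<n$,
\begin{equation}\label{eq:survive}
\Pr[\text{the output of step $i$ is an unlisted string of $Y$ after step $j$}]\le\frac{n-j}{n-i}.
\end{equation}
The next string is uniform among the $n-j$ unlisted ones. It therefore lies in $O$ with probability at most
\[
\frac{n-x}{n}+\sum_{i=1}^j\frac1{n-i}\le1-\frac xn-\ln\Bigl(1-\frac{j+1}{n}\Bigr),
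\]
where $\ln0=-\infty$. Summing over $0\le j<J$ bounds the expectation below by a right Riemann sum for the integral. The integrand is nonincreasing with values in $[0,1]$, so the error is at most $1$. For $J=n$, integrate up to $s=1-e^{-x/n}$.
\end{proof}

We also need a probabilistic form of the locking sequences of Blum and Blum \cite{BB}. Here all sequences are finite and have no repetitions.

\begin{claim}[Locking]\label{claim:lock}
Fix a valid algorithm, a set $E$ of seeds with $\Pr[E]>0$, a language $L\in\coll$, a sequence $p$ in $L$, and $\delta>0$. Then $p$ has an extension $p'$ in $L$ with the following property. For every extension $p''$ of $p'$ in $L$, the probability given $E$ of an output outside $L$ in steps $|p'|+1,\dots,|p''|$ is at most $\delta$.
\end{claim}

\begin{proof}
Suppose not. Starting from $p$, alternately append the smallest unlisted string of $L$ and a stretch on which an output outside $L$ has conditional probability more than $\delta$. This builds a fixed enumeration of $L$. By the reverse Fatou lemma, with probability at least $\delta\Pr[E]$ there are infinitely many steps with an output outside $L$. This contradicts validity.
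\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:informed}, part 2]
The adversary works in phases $j=1,2,\dots$, and we put $\delta=1/j$. At the start of phase $j$, let $p$ be the sequence listed so far, and let $E$ be the set of seeds that give the answers received so far. If $\Pr[E]=0$, the adversary lists the rest of $K$ in increasing order. There are countably many finite answer sequences, so this almost surely never happens.

Otherwise, by the definition of $\tau(K)$, there is $L\in\coll$ that contains the strings of $p$ and satisfies $L\subseteq K$ and $\dlow(L,K)<\tau(K)+\delta$. Take $p'$ from Claim \ref{claim:lock}. Choose $N=N_j$ with
\[
|p'|+1\le\delta N\qquad\text{and}\qquad|L\cap K[N]|\le(\tau(K)+\delta)N .
\]
Let $Y$ consist of the strings of $L\cap K[N]$ that are not in $p'$, and let $Z=K[N]\setminus L$. The phase has four stages.
\begin{enumerate}
\item Extend $p$ to $p'$.
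\item List $Y$ in a fixed order for which $\EE[\,|Y\cap O|\mid E\,]\le(1-1/e)|Y|+|p'|+1$. Such an order exists by averaging Claim \ref{claim:random} over the seeds in $E$.
\item List new strings of $L$ until $2N^2$ unused questions are available. This is possible because $L$ is infinite and $b$ is unbounded.
\item List $Z$ in greedy order, asking before each step which strings of $Z$ have been output. Then ask which strings of $K[N]$ lie in $O$.
\end{enumerate}
After the phase all of $K[N_j]$ has been listed. Since $N_j\ge j$, the adversary enumerates $K$.

Stages 2 and 3 form a fixed extension of $p'$ in $L$. So given $E$, with probability at least $1-\delta$ no string of $Z$ is output during them. In that case $|Z\cap O|\le(|Z|+|p'|)/2$ by Claim \ref{claim:greedy}. Adding the contributions of $p'$, $Y$ and $Z$, we get
\[
\EE\bigl[\,|O\cap K[N]|\bigm|E\,\bigr]\le\Bigl(1-\frac1e\Bigr)|L\cap K[N]|+\frac{|Z|}2+3(|p'|+1)+\delta N\le(c(K)+5\delta)N .
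\]

Fix $\epsilon>0$, and let $A_j$ be the event that $|O\cap K[N_j]|\le(c(K)+\epsilon)N_j$. It is determined by the answers received through phase $j$. By Markov's inequality, its probability given the earlier answers is at least $1-(c(K)+5/j)/(c(K)+\epsilon)$, which is bounded away from $0$ for large $j$. By L\'evy's conditional Borel--Cantelli lemma, almost surely infinitely many $A_j$ occur. Letting $\epsilon$ tend to $0$ along a sequence gives $\mu\le c(K)$ almost surely.
\end{proof}

\section{Necessity of the Conditions on Delay, Information and Randomness}

In this section we prove Theorem \ref{thm:necessary}. Each adversary chooses $0=N_0<N_1<\cdots$ with $N_{j-1}/N_j\to0$. Its $j$-th phase occupies steps $N_{j-1}+1,\dots,N_j$ and lists $Y_j=K[N_j]\setminus K[N_{j-1}]$. The following claim lets us choose the phases.

\begin{claim}\label{claim:sparse}
If $h\ge0$ and $\sum_th(t)/t=\infty$, then there are $t_1<t_2<\cdots$ with $t_{j-1}/t_j\to0$ and $\sum_jh(t_j)=\infty$.
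\end{claim}

\begin{proof}
Let $s_i$ maximize $h$ over the integers in $[2^i,2^{i+1})$. Then $\sum_ih(s_i)\ge\sum_th(t)/t=\infty$. So for each $q$, the sum over some residue class of $i$ modulo $q$ diverges. For $q=1,2,\dots$ in turn, select finitely many indices $i$ from such a class, each exceeding all previously selected indices by at least $q$, whose values $h(s_i)$ sum to at least $1$. The selected numbers $s_i$ form the required sequence.
\end{proof}

\subsection{Too few random bits}

\begin{proof}[Proof of Theorem \ref{thm:necessary}, part 1]
By Claim \ref{claim:sparse}, we can choose the phases so that $\sum_j2^{-r(N_j)}=\infty$. We choose words $\omega_j\in\{0,1\}^{r(N_j)}$ in rounds. Let $\omega_j$ be any word of this length that has no word of the current round as a prefix. End the round once every seed begins with one of its words. The lengths are nondecreasing, so such a choice is always possible, and the words of one round define disjoint sets of seeds. Since the series diverges, every round ends. Thus every seed begins with $\omega_j$ for infinitely many $j$.

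In phase $j$ the adversary simulates the algorithm with the bits $\omega_j$, and lists $Y_j$ in greedy order against this simulation. This defines one fixed enumeration. If the true seed begins with $\omega_j$, the simulation is correct through step $N_j$. Claim \ref{claim:greedy} with $q=N_{j-1}$ then gives $|O\cap K[N_j]|\le N_j/2+N_{j-1}$. Hence $\mu\le1/2$ for every seed.
\end{proof}

\subsection{Too much information}

Fix $0<\gamma\le1/4$, take all $N_j$ divisible by $4$, and write $n=|Y_j|$. In phase $j$ the adversary lists the first quarter of a uniformly random ordering of $Y_j$, and then \emph{pauses}. At least $N_j/4$ steps of the game have passed at this point. It determines a set $D$ of unlisted strings of $Y_j$ by one of two rules.
\begin{itemize}
\item[(A)] $D$ consists of the unlisted strings that were output by step $N_{j-1}+\lfloor\gamma n\rfloor$.
\item[(B)] $D$ consists of the strings already output in a uniformly random sample of $\lfloor\gamma n\rfloor$ unlisted strings.
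\end{itemize}
It then lists the remaining strings outside $D$ in a fresh random order, and lists $D$ last.

\begin{lem}\label{lem:postpone}
There is $\eta=\eta(\gamma)>0$ such that under either rule, for every seed and every history of earlier phases, $\EE|Y_j\setminus O|\ge(1/e+2\eta-o(1))n$. The term $o(1)$ tends to $0$ as $j\to\infty$, uniformly in the seed and the history.
\end{lem}

\begin{proof}
Put $\theta=3/4$ and $M=\theta\ln(1/\theta)<\theta$. At most $N_{j-1}=o(n)$ strings of $Y_j$ are output before the phase. By Claim \ref{claim:random}, the first quarter contributes at least $(M-o(1))n$ to the expectation, because $\int_0^{1/4}(1+\ln(1-s))\,ds=M$.

At the pause there are $\theta n$ unlisted strings. Let $un=|D|$, and let $vn$ be the number of other unlisted strings that have been output. Summing \eqref{eq:survive} over $i\le n/4$ gives $\EE(u+v)\le M+o(1)$. Under rule (A), only steps $i>\gamma n$ contribute to $v$, so $\EE v\le\theta\ln((1-\gamma)/\theta)+o(1)\le M-\theta\gamma+o(1)$. Under rule (B), each unlisted string is sampled with probability at least $\gamma$ when $n$ is large. In both cases,
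\[
\EE v\le(1-\gamma)M+o(1).
\]

By Claim \ref{claim:random}, the second random order contributes at least $n\,\EE W(u,v)-1$, where
\[
W(u,v)=V(\theta-u,\theta-u-v)=-v+(\theta-u)\exp\Bigl(-1+\frac{v}{\theta-u}\Bigr).
\]
The function $W$ is continuous on the triangle $u,v\ge0$, $u+v\le\theta$. It is convex there, because $(s,v)\mapsto se^{v/s}$ is convex for $s>0$. With $\xi=1-v/(\theta-u)\in[0,1]$, we have
\[
\partial_uW=-\xi e^{-\xi}\le0,\qquad \partial_uW-\partial_vW=1-(1+\xi)e^{-\xi},
\]
and the second expression is positive when $u+v<\theta$. So $W$ is nonincreasing in $u$, and it strictly increases as $u$ grows along the segment $u+v=M$. Jensen's inequality gives
\[
\EE W(u,v)\ge W(\EE u,\EE v)\ge W(M-\EE v,\EE v)-o(1)\ge W(\gamma M,(1-\gamma)M)-o(1).
\]
Define $2\eta=W(\gamma M,(1-\gamma)M)-W(0,M)>0$. Since $W(0,M)=1/e-M$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}, part 2]
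We show that in each case the adversary can find $D$ in phase $j$ with probability at least $h_j$, where $\sum_jh_j=\infty$.

In case (i), choose $\gamma$ with $d(t)\ge5\gamma t$ for infinitely many $t$. Let $N_j=4t_j$ for a sufficiently fast growing sequence $t_j$ of such times. Then $d(N_j/4)\ge N_{j-1}+\gamma n$, so the adversary can apply rule (A), and $h_j=1$.

In case (ii), choose $\gamma$ and $N_j$ in the same way using $b$. Rule (B) needs at most $\gamma N_j\le b(N_j/4)$ questions in the first $j$ phases, so again $h_j=1$.

In case (iii), suppose the series diverges for $\lambda$, and put $h(t)=\min(1,2^{b(\lambda t)-r(t)})$. There is a sequence with $t_{j-1}/t_j\to0$ and $\sum_jh(t_j)=\infty$. This is clear if $h(t)=1$ infinitely often, and otherwise it follows from Claim \ref{claim:sparse}. Put $N_j=4\lambda t_j$ and $\gamma=1/(5\lambda)$. After discarding finitely many terms, we have $t_j\ge N_{j-1}+\gamma n$. The adversary uses its questions to read the seed in order, so at the pause it knows the first $b(\lambda t_j)$ bits. It guesses any missing bits among the first $r(t_j)$ using fresh private coins. It then applies rule (A) to a simulation of the algorithm with these bits. The guess is right with probability at least $h_j=h(t_j)$, independently of the random orders.

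Now fix the seed. By Lemma \ref{lem:postpone} and the bound $|Y_j\setminus O|\le n$, for large $j$ the event $|Y_j\setminus O|\ge(1/e+\eta)n$ has probability at least $h_j\eta/2$ given the earlier phases. By the conditional Borel--Cantelli lemma it almost surely occurs infinitely often. Since $n/N_j\to1$, this gives $\mu\le1-1/e-\eta$. The argument applies to every seed, so by Fubini's theorem we can fix the adversary's coins so that the bound holds for almost every seed.
\end{proof}

\section{Concluding Remarks and Open Questions}

Lower density $1-1/e$ does not require an oblivious adversary. It survives on every countable collection when the adversary sees a sublinear initial segment of the outputs. When the adversary receives an unbounded but sublinear number of fresh bits, the optimal density is an affine function of the lower truth index. The topology of the collection does not affect the optimal lower density at either of the two known extremes, but it determines the answer here.

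Several questions remain. For linear budgets, such as $d(t)=\lfloor\alpha t\rfloor$ or $b(t)=\lfloor\alpha t\rfloor$, we have shown that $1-1/e$ is out of reach, but we have not found the optimal density as a function of $\alpha$. We also do not know the optimum in general when $b$ is unbounded and $(r,b)$ is not admissible. Finally, the table in Lemma \ref{lem:table} comes from a probabilistic argument, and it would be interesting to construct one explicitly.

\end{document}
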